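\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Etest}{E_{\mathrm{test}}}

\title{Dyson Equation for Noise-Driven Recurrent Networks\\ at Arbitrary Gain and Test Error of Their Readout}
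\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a Gaussian equivalence principle for the discrete-time recurrent network $x_t=\sigma(Wx_{t-1}+sz_t)$ with no upper limit on time. The weights are i.i.d.\ Gaussian with arbitrary gain, and the input $z_t$ is white Gaussian with any fixed strength $s>0$. The activation is odd and bounded with a bounded Lipschitz derivative, and its scalar variance map has a uniformly attracting fixed point. This covers $\tanh$ at every gain, including the chaotic phase. As the width grows, the stationary covariance matrix agrees in relative Frobenius norm with that of an explicit linear network with the same weights. This determines its limiting spectrum and the dimension of activity. For a single trajectory of length proportional to the width, started anywhere, we derive a Dyson equation for the sample covariance and the test error of a ridge readout trained to recall past inputs. The main step shows that the quenched mean-field dynamics has no hidden macroscopic attractor.
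\end{abstract}

\section{Introduction}

Much of the random matrix theory of neural networks rests on a Gaussian equivalence principle. For spectral purposes, an entrywise nonlinearity acts as a linear map plus independent noise. The resulting linear problem is solved by a Dyson equation, which gives eigenvalue distributions and test errors. Latourelle-Vigeant and Paquette~\cite{LP} developed this method for linearizations with correlated entries and applied it to random features regression. Their global law asks for a Lipschitz dependence on the underlying Gaussian variables. They reach deep networks by conditioning on all layers but the last.

A recurrent network uses the same weight matrix $W$ at every step, so there is no independent last layer. At large gain it is also chaotic~\cite{SCS,MSS}, and the sensitivity of the state to $W$ grows exponentially with time. Rigorous mean-field theory describes such networks over a fixed time interval as the width $n$ tends to infinity. However, at least $n$ time steps are needed to observe an $n\times n$ covariance matrix, and the stationary covariance requires infinite time at fixed $n$. On these scales the state depends strongly on $W$. It could in principle be captured by an attractor that no finite-time calculation from an independent initial state detects.

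Cavity calculations predict that the covariance of a chaotic network is nevertheless that of a noisy linear network with the same weights~\cite{CAL,SH,Clark}. We prove this for noise-driven networks in discrete time and use it to analyze regression on recurrent random features.

\subsection{Main Contributions}

All results assume Gaussian weights, white Gaussian input of fixed positive strength, and conditions (C1) and (C2) below on the activation. No contraction or echo state property is assumed.

First, we show that every orbit of the $n$-dimensional mean-field equation approaches the trivial fixed point, in a time that does not depend on $n$ (Theorem~\ref{thm:stable}). The initial state may be chosen with knowledge of $W$. It follows that the single-neuron Gaussian law of mean-field theory is valid at all late times (Theorem~\ref{thm:late}).

Second, we identify the stationary covariance up to an error $o(\sqrt n)$ in Frobenius norm, which is below the size of its off-diagonal part (Theorem~\ref{thm:stationary}). Its limiting spectrum solves a free convolution equation. Its participation ratio tends to $1-\rho^2$ for an explicit $\rho<1$.

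Third, we prove a Dyson equation for one trajectory of length proportional to $n$, and we compute the test error of a ridge readout on a memory task (Theorems~\ref{thm:dyson} and~\ref{thm:test}). To our knowledge, none of these statements had been proved in the chaotic phase.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms. For matrices of size $n\times n$ we also use the normalized quantities
\[
\av A=n^{-1}\tr A,\qquad |A|_1=n^{-1}\|A\|_*,\qquad |A|_2=n^{-1/2}\|A\|_F .
\]
For $u\in\R^n$, $\av u$ is the average of the entries and $|u|_2=n^{-1/2}\|u\|$. Scalar functions and products act entrywise on vectors. The diagonal and off-diagonal parts of $A$ are $\diag A$ and $\off A$. The letter $Z$ denotes a standard Gaussian scalar, and $\MP_\gamma$ is the Marchenko--Pastur law with mean one and ratio $\gamma$.

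The symbols $\E,\P,\Cov$ refer to a fixed $W$, while $\E_W$ averages over $W$. Constants $C,c>0$ depend only on $\sigma,g,s$, unless a subscript says otherwise. A term $o(1)$ vanishes as $n\to\infty$ with all other parameters fixed, uniformly in initial states.

\subsection{Organization}

Section~\ref{sec:main} states the results and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:finite} treats a bounded number of steps from an arbitrary state. Section~\ref{sec:stable} proves global stability, Section~\ref{sec:equiv} proves linear equivalence, and Section~\ref{sec:dyson} derives the Dyson equation and the test error. Section~\ref{sec:end} concludes. Standard inequalities and the proofs of three technical lemmas are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Recurrent Random Features and Assumptions}

Fix a gain $g>0$ and an input strength $s>0$. Let $W$ be $g/\sqrt n$ times the upper-left $n\times n$ corner of an infinite array of independent standard Gaussians. Let $z_t\sim\cN(0,I_n)$, $t\in\mathbb Z$, be independent of each other and of $W$. Starting from $x_0\in[-1,1]^n$, which may depend on $W$, set
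\begin{equation}\label{eq:net}
h_t=Wx_{t-1}+sz_t,\qquad x_t=\sigma(h_t).
\end{equation}
The following conditions are in force throughout the paper.
\begin{itemize}
\item[(C1)] \emph{Activation.} The function $\sigma$ is odd and not identically zero, $|\sigma|\le1$, and $\sigma'$ is bounded and Lipschitz.
\item[(C2)] \emph{Variance map.} The iterates of $F(v)=s^2+g^2\E\sigma(\sqrt vZ)^2$ converge to a constant $q$, uniformly on $\cI=[s^2,s^2+g^2]$.
\end{itemize}
If $\sigma$ is nondecreasing and is concave on $[0,\infty)$, then $F$ is nondecreasing and $F(v)/v$ is strictly decreasing, so (C2) holds for all $g,s>0$. Examples are $\tanh$ and $\operatorname{erf}$.

For each $W$ the chain \eqref{eq:net} satisfies Doeblin's condition. It therefore has a unique stationary law, which is centered by symmetry. We write $\E_\pi$ for the stationary expectation. Define
\[
a=\E\sigma(\sqrt qZ)^2,\qquad b=\E\sigma'(\sqrt qZ),\qquad c_*^2=a-b^2q,\qquad\rho=g^2b^2 .
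\]
Bessel's inequality gives $c_*^2\ge0$. Since $q=s^2+g^2a$, we have $\rho\le1-s^2/q<1$ at every gain. The \emph{equivalent linear network} is
\begin{equation}\label{eq:lin}
x^{\rm lin}_t=bWx^{\rm lin}_{t-1}+bsz_t+c_*z_t',
\end{equation}
where $z'$ is an independent copy of $z$. It is stable for large $n$ by \eqref{eq:powers} below. Its stationary covariance and its covariances at lag $\tau\ge0$ are
\[
\Sigma=a(1-\rho)\sum_{k\ge0}b^{2k}W^k(W^k)^\top,\qquad\Sigma_\tau=(bW)^\tau\Sigma,\qquad\Sigma_{-\tau}=\Sigma_\tau^\top .
\]

\subsection{Global Stability of the Mean-Field Equation}

Let $\psi_v(u)=\E\sigma(u+\sqrt vZ)$ and $\chi_v(u)=\Var\sigma(u+\sqrt vZ)$. The \emph{mean-field equation} is
\begin{equation}\label{eq:mf}
u_{t+1}=W\psi_{v_t}(u_t),\qquad v_{t+1}=s^2+g^2\av{\chi_{v_t}(u_t)} .
\end{equation}
Here $u_t\in\R^n$ stands for the mean of $h_t$ given the initial state, and $v_t$ for the variance of one entry. An \emph{orbit} is a solution with $|u_1|_2\le3g$ and $v_1\in\cI$. Both constraints are preserved when $\|W\|\le3g$.

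\begin{theorem}[Global Stability]\label{thm:stable}
For every $\eps>0$ there is a deterministic $k$ such that, almost surely for all large $n$, every orbit satisfies
\[
|u_t|_2+|v_t-q|\le\eps\qquad\text{for all }t\ge k .
\]
\end{theorem}

The map \eqref{eq:mf} need not be a contraction, even near $(0,q)$. Its derivative in $u$ there is $bW$, whose norm tends to $2\sqrt\rho$.

\subsection{Linear Equivalence}

\begin{theorem}[Equivalence at All Late Times]\label{thm:late}
There is a deterministic sequence $\eps_k\to0$ such that, for almost every $W$ and all $k\ge1$ and $\tau\ge0$,
\[
\limsup_{n\to\infty}\ \sup_{x_0}\ \sup_{t\ge k}\Big(|\E x_t|_2+\frac1n\sum_{i=1}^nd_{\rm TV}\big(h_{t,i},\cN(0,q)\big)+\big|\E x_{t+\tau}x_t^\top-\Sigma_\tau\big|_1\Big)\le\eps_k .
\]
\end{theorem}

The supremum over time is taken before $n\to\infty$, so the stationary law is included. For that law we obtain a stronger norm.

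\begin{theorem}[Stationary Covariance]\label{thm:stationary}
Let $K=\E_\pi x_tx_t^\top$. For almost every $W$ the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For every $\tau\ge0$, $\|\E_\pi x_{t+\tau}x_t^\top-\Sigma_\tau\|_F=o(\sqrt n)$.
\item[(ii)] The empirical spectral distribution of $K/a$ converges to the unique compactly supported probability measure $\nu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:nu}
\nu=(1-\rho)+\rho\,(\MP_1\boxtimes\nu).
\end{equation}
The right side denotes the image of $\MP_1\boxtimes\nu$ under $x\mapsto1-\rho+\rho x$.
\item[(iii)] The participation ratio satisfies $(\tr K)^2/(n\tr K^2)\to1-\rho^2$.
\end{itemize}
\end{theorem}

When $\rho>0$, the off-diagonal entries of $\Sigma$ have root mean square of order $n^{-1/2}$. Part (i) gives all but a vanishing fraction of the entries of $K$ with error $o(n^{-1/2})$.

The proof consists of three comparisons. The first compares the network, over a bounded number of steps, with a linear network whose gains follow \eqref{eq:mf}. Normalized traces in $W$ concentrate at speed $n^2$, while diagonal matrices have entropy of order $n$. This comparison therefore holds for all initial states at once.

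The second compares an orbit of \eqref{eq:mf} with the fixed point. A union bound over initial states cannot work. Planting an attractor in $W$ costs only $e^{-O(n)}$, however long the attractor persists. We use a crude first moment only to show that every orbit stays near a subspace of bounded dimension, and so nearly returns to itself. We then use a second first-moment calculation, over closed paths. A closed path has no free initial state, and no entropy is lost.

The third comparison passes from nuclear to Frobenius norm. A stationary trajectory differs from an independently started one by a likelihood ratio $e^{O(n)}$. Two windows of length $p$ contain $p^2$ inner products, so windows with $p\gg\sqrt n$ overcome this ratio.

\subsection{Dyson Equation and Test Error of the Readout}

Let $T/n\to\alpha\in(0,\infty)$, let $\hat K=T^{-1}\sum_{t=1}^Tx_tx_t^\top$, and fix a ridge parameter $\delta>0$. The \emph{Dyson equation} is
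\begin{equation}\label{eq:dyson}
(\delta I_n+\omega\Sigma)M=I_n,\qquad\omega=\big(1+T^{-1}\tr(\Sigma M)\big)^{-1}.
\end{equation}
It has a unique solution with $\omega\in(0,1]$.

\begin{theorem}[Global Law for One Trajectory]\label{thm:dyson}
For almost every $W$,
\[
\sup_{x_0}\ \sup_{\|U\|\le1}\ \E\,\big|\av{U((\hat K+\delta I_n)^{-1}-M)}\big|\to0 ,
\]
where $U$ may depend on $W$. In particular, the spectral distribution of $\hat K/a$ converges in probability to $\MP_{1/\alpha}\boxtimes\nu$.
\end{theorem}

Now fix a delay $\tau\ge0$ and train a linear readout to recall $y_t=z_{t-\tau}$:
\[
\hat B=\operatorname*{arg\,min}_{B\in\R^{n\times n}}\ \frac1T\sum_{t=1}^T\|y_t-Bx_t\|^2+\delta\|B\|_F^2 .
\]
The test error $\Etest$ is the value at $B=\hat B$ of the stationary risk $B\mapsto\E_\pi|z_{t-\tau}-Bx_t|_2^2$.

\begin{theorem}[Test Error]\label{thm:test}
Let $\kappa=\delta/\omega$ and $\Gamma=bs(bW)^\tau$. For almost every $W$, uniformly in $x_0$,
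\[
\Etest-\frac{1-\av{\Gamma^\top(\Sigma+2\kappa I_n)(\Sigma+\kappa I_n)^{-2}\Gamma}}{1-T^{-1}\tr\big(\Sigma^2(\Sigma+\kappa I_n)^{-2}\big)}\to0\quad\text{in probability.}
\]
\end{theorem}

\subsubsection{The Chaotic Phase}

Let $\lambda_*=g^2\E\sigma'(\sqrt qZ)^2$. In the stationary state, Lemma~\ref{lem:chains}(b), Theorem~\ref{thm:late} and the Poincar\'e inequality give $|\partial x_{t+k}/\partial x_t|_2^2\to\lambda_*^k$ in probability for every $k$. The condition $\lambda_*>1$ is the classical criterion for chaos~\cite{MSS}. For $\tanh$ with $s$ fixed and $g\to\infty$, we have $\lambda_*\to\infty$ and $\rho\to2/\pi$. The limiting participation ratio then approaches $1-4/\pi^2$.

\subsubsection{Relation to Deep Random Features}

Equation \eqref{eq:nu} is a fixed-point form of the layer recursion of Fan and Wang~\cite{FW}. A network with one weight matrix thus has the spectrum of an infinitely deep network with independent layers. Equation \eqref{eq:dyson} is the equation of~\cite{LLC,LP} with the kernel replaced by $\Sigma$. Although $\Sigma_\tau$ is not small when $\rho>0$, the trajectory obeys the same Dyson equation as $T$ independent stationary samples.

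\section{Related Work}\label{sec:related}

\subsection{Dyson Equations and Gaussian Equivalence}

Deterministic equivalents for one layer of random features on fixed data are due to Louart, Liao and Couillet~\cite{LLC}, with the test error established in~\cite{LP} under a norm condition. Finitely many independent layers are treated in~\cite{FW,Chouard,SCDL}. Linear echo state networks were analyzed in~\cite{CWSA}. These arguments use independent layers or linear dynamics. Our proof of Theorem~\ref{thm:dyson} exchanges samples for their covariance in small groups, an idea we take from Cheng and Montanari~\cite{CM}.

\subsection{Mean-Field Theory of Recurrent Networks}

The transition to chaos was predicted in~\cite{SCS}, and in~\cite{MSS} for discrete time with noise. Mean-field limits on a fixed time interval were proved by large deviations in~\cite{BAG,MS}. Lemma~\ref{lem:first} uses the annealed density behind those proofs, also for closed paths. Equation \eqref{eq:mf} is the analogue of the equation derived by M\'ezard and Sakellariou~\cite{MSak} for the asymmetric kinetic Ising model. Asymptotic freeness of weights and gates in finite computations was proved by Yang~\cite{Yang}.

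Kac--Rice formulas count equilibria of random networks~\cite{WT}. Huang and Sellke~\cite{HS} exclude approximate critical points in spin glasses using first moment bounds. Our system has no energy function, so periodic and aperiodic attractors must be excluded as well.

\subsection{Covariance of Recurrent Networks}

Hu and Sompolinsky~\cite{HuS} computed covariance spectra of linear networks. For nonlinear networks, Clark, Abbott and Litwin-Kumar~\cite{CAL} derived the dimension of activity, Shen and Hu~\cite{SH} the covariance spectrum, and Clark~\cite{Clark} linear equivalence for individual entries. These derivations are not rigorous, and they concern continuous time. Theorem~\ref{thm:stationary} proves the three corresponding statements for \eqref{eq:net}.

\section{Properties of the Network over Bounded Times}\label{sec:finite}

Put $\theta=g^2/(s^2+g^2)$, so that $\rho\le\theta<1$, and fix $\vartheta\in(\sqrt\theta,1)$. Bai and Yin~\cite{BY} proved that $\limsup_n\|W^k\|\le(k+1)g^k$ almost surely for each $k$. By submultiplicativity, almost surely for large $n$,
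\begin{equation}\label{eq:powers}
\|W\|\le3g,\qquad\|(bW)^k\|\le C\vartheta^k\quad\text{for all }k\ge0 .
\end{equation}

\subsection{A Uniform Schwinger--Dyson Equation}

A \emph{word of size $\ell$} is a product of at most $\ell$ factors, each equal to $W$, to $W^\top$, or to a diagonal matrix of norm at most $\ell$. The diagonal factors may depend on $W$. The next lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:SD}
Almost surely, for every $\ell$ and uniformly over words $X$ of size $\ell$,
\[
\av{WX}=g^2\sum_{X=X_1W^\top X_2}\av{X_1}\av{X_2}+o(1),
\]
where the sum runs over the occurrences of $W^\top$ in $X$.
\end{lemma}

A word is \emph{balanced} if it contains $W$ and $W^\top$ equally often. A \emph{chain of length $k$} is a word $D_0WD_1\cdots WD_k$ with diagonal $D_j$.

\begin{lemma}\label{lem:chains}
Almost surely, the following hold uniformly over words of any fixed size. Let $A=D_0W\cdots WD_k$ and $B=E_0W\cdots WE_l$ be chains.
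\begin{itemize}
\item[(a)] If $X$ is not balanced, then $\av X=o(1)$ and $|\diag X|_2=o(1)$.
\item[(b)] If $l=k$, then $\big|\diag(AB^\top)-D_0E_0\prod_{j=1}^kg^2\av{D_jE_j}\big|_2=o(1)$.
\item[(c)] If $l\le k$, and $A'=D_0'W\cdots WD_k'$ and $B'$ are chains of lengths $k$ and $l$, then
\[
\big|\av{\off(AB^\top)\off(A'B'^\top)^\top}\big|\le C'|\av{D_0D_0'}|+o(1),
\]
where $C'$ depends only on $g$ and the size of the words.
\end{itemize}
\end{lemma}

\begin{proof}
(a) After a transposition and a cyclic rotation, an unbalanced word begins with $W$. Each term in Lemma~\ref{lem:SD} then contains a shorter unbalanced word, so $\av X=o(1)$ by induction. Applying this to $(\diag X)X$ gives the second claim.

(b) The case $k=0$ is trivial. Otherwise write $A=D_0WA_1$ and $B=E_0WB_1$. For bounded diagonal $D$, apply Lemma~\ref{lem:SD} at the first $W$ of $DAB^\top$. Only the last $W^\top$ produces balanced words, so
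\[
\av{DAB^\top}=g^2\av{A_1B_1^\top}\av{DD_0E_0}+o(1).
\]
Evaluate $\av{A_1B_1^\top}$ by induction, and take for $D$ the difference appearing in (b).

(c) If $k=0$, the left side vanishes. Otherwise apply Lemma~\ref{lem:SD} at the first $W$ of $AB^\top B'A'^\top$. Pairing it with the last $W^\top$ gives a bounded multiple of $\av{D_0D_0'}$. There is one other balanced splitting, and only when $l=k$. It occurs at the last $W^\top$ of $B^\top$ and contributes
\[
g^2\av{A_1B_1^\top}\av{E_0B'A'^\top D_0}=\av{\diag(AB^\top)\diag(A'B'^\top)}+o(1).
\]
When $l<k$, the right side is $o(1)$ by (a). Subtracting it proves the claim in both cases.
\end{proof}

\subsection{Means and Covariances from an Arbitrary State}

Along an orbit, define
\[
D_t=\diag\psi_{v_t}'(u_t),\qquad\Lambda_t=\diag\chi_{v_t}(u_t)-(v_t-s^2)D_t^2,\qquad J_{t,j}=D_tW\cdots D_{j+1}W,
\]
with $J_{t,t}=I_n$. Bessel's inequality gives $v\psi_v'(u)^2\le\chi_v(u)$. Hence $0\preceq\Lambda_t\preceq I_n$ and
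\begin{equation}\label{eq:slope}
g^2\av{D_t^2}\le\frac{v_{t+1}-s^2}{v_t}\le\theta\,\frac{v_{t+1}}{v_t}.
\end{equation}
The product of these bounds telescopes. By Lemma~\ref{lem:chains}(b), uniformly over orbits,
\begin{equation}\label{eq:J}
|J_{t,j}|_2^2\le C\theta^{t-j}+o(1).
\end{equation}

\begin{proposition}\label{prop:finite}
Let $(u_t,v_t)$ be the orbit with $(u_1,v_1)=(Wx_0,s^2)$. For almost every $W$, all fixed $t,r\ge1$ and $1\le j\le t$, the following quantities are $o(1)$ uniformly in $x_0$:
\begin{gather*}
|\E h_t-u_t|_2,\qquad\E|h_t-u_t|_2^2-v_t,\qquad\frac1n\sum_id_{\rm TV}\big(h_{t,i},\cN(u_{t,i},v_t)\big),\\
\Big|\Cov(x_t,x_r)-\sum_{l=1}^{t\wedge r}J_{t,l}\Lambda_lJ_{r,l}^\top\Big|_2,\qquad\big|\Cov(x_t,z_j)-sJ_{t,j}D_j\big|_2 .
\end{gather*}
\end{proposition}

\begin{proof}
Let $\Delta_t=\diag\sigma'(h_t)$. For $j\le t$, the Jacobian $\partial h_t/\partial z_j=sW\Delta_{t-1}\cdots W\Delta_j$ is a chain of length $t-j$, equal to $sI_n$ when $j=t$. Thus $h_t$ and $x_t$ are $C_t$-Lipschitz functions of the inputs, and their covariances have bounded norm.

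\emph{Marginals.} Put $\bar u_t=\E h_t$ and $\bar v_t=\E|h_t-\bar u_t|_2^2\ge s^2$. For Lipschitz $f$, the covariance identity \eqref{eq:covid} gives
\[
\E[(h_{t,i}-\bar u_{t,i})f(h_{t,i})]=\E[f'(h_{t,i})S_{ii}],\qquad S=\sum_{j\le t}\int_0^1\diag\Big(\frac{\partial h_t}{\partial z_j}(z)\,\frac{\partial h_t}{\partial z_j}(z^\beta)^\top\Big)d\beta .
\]
By Lemma~\ref{lem:chains}(b), $S$ is within $o(1)$ in $|\cdot|_2$ of the scalar
\[
s^2\sum_{j\le t}\int_0^1\prod_{l=j}^{t-1}g^2\av{\Delta_l(z)\Delta_l(z^\beta)}\,d\beta .
\]
Since $\sigma'$ is bounded and Lipschitz, this scalar has variance $O(1/n)$ by the Poincar\'e inequality. Taking $f(h)=h$ shows that $\E S_{ii}=\Var h_{t,i}$. Therefore $\E|S-\bar v_tI_n|_2=o(1)$, and
\begin{equation}\label{eq:flat}
|\diag\Cov(h_t)-\bar v_tI_n|_2=o(1).
\end{equation}
By \eqref{eq:stein}, $h_{t,i}$ is within total variation $o(1)$ of $\cN(\bar u_{t,i},\bar v_t)$ on average over $i$.

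Now $\bar u_{t+1}=W\E x_t$. By \eqref{eq:covid} and Lemma~\ref{lem:chains}(b),
\[
\bar v_{t+1}=s^2+\av{W\Cov(x_t)W^\top}=s^2+g^2\av{\Cov(x_t)}+o(1).
\]
So $(\bar u_t,\bar v_t)$ solves \eqref{eq:mf} up to $o(1)$. The map \eqref{eq:mf} is $C$-Lipschitz for $v\ge s^2$, and the first three claims follow.

\emph{Covariances.} Let $\bar D_t=\E\Delta_t$, so that $|\bar D_t-D_t|_2=o(1)$, and let $\zeta_t=x_t-\bar D_th_t$. Take $f\in\{x_r,h_r,z_r\}$ with $r\le t$. By \eqref{eq:covid}, $\Cov(\zeta_t,f)$ is a sum over $j\le r$, and an integral over $\beta$, of terms $\E AB^\top$. Here $A$ is a chain of length $t-j$ with leading factor $s(\Delta_t-\bar D_t)$, and $B$ is a chain of length $r-j$. Let primes denote an independent copy. Lemma~\ref{lem:chains}(c) gives
\[
|\off\E AB^\top|_2^2=\E\av{\off(AB^\top)\off(A'B'^\top)^\top}\le C_t\,\E|\av{(\Delta_t-\bar D_t)(\Delta_t'-\bar D_t)}|+o(1).
\]
The last average is centered and has variance $O(1/n)$. Hence $\Cov(\zeta_t,f)$ is diagonal up to $o(1)$ in $|\cdot|_2$. If $r<t$, its diagonal is also $o(1)$, by Lemma~\ref{lem:chains}(a).

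For $r<t$, we conclude that $\Cov(x_t,f)=D_tW\Cov(x_{t-1},f)+o(1)$. Gaussian integration by parts gives $\Cov(x_t,z_t)=s\bar D_t$. Finally,
\[
\Cov(x_t)=\bar D_t\Cov(h_t)\bar D_t+\bar D_t\Cov(h_t,\zeta_t)+\Cov(\zeta_t,x_t),
\]
so $\Cov(x_t)-D_tW\Cov(x_{t-1})W^\top D_t$ is diagonal up to $o(1)$. By \eqref{eq:flat} and the Gaussian marginals, its diagonal is $\Lambda_t+o(1)$. Iterating these recursions proves the last two claims.
\end{proof}

\section{Proof of Global Stability}\label{sec:stable}

\subsection{Weights on Open and Closed Paths}

Fix a length $p$ and $\eta\in(0,1]$, and set $\eta_t=\eta\vartheta^{t-1}$. Let $v=(v_1,\dots,v_p)$ belong to a grid of mesh $1/n$ in $\cI^p$. For a path $y=(y_1,\dots,y_p)\in(\R^n)^p$, put $f_t=\psi_{v_{t-1}}(y_{t-1})$ for $t\ge2$. In the \emph{open} case, put $f_1=0$ and $\eta=1$. In the \emph{closed} case, put $f_1=\psi_{v_p}(y_p)$. Writing $\gamma_Q$ for the density of $\cN(0,Q)$, define
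\[
w_v(y)=\prod_{t=1}^p\gamma_{\eta_t^2I_n}(y_t-Wf_t),\qquad Q(y)_{tr}=\eta_t^2\mathbf 1_{t=r}+g^2\av{f_tf_r}.
\]
Every orbit is surrounded by a substantial mass of $w_v$. It matters that the constant below does not depend on $p$.

\begin{lemma}\label{lem:tube}
There is $K_0=K_0(\sigma,g,s)$ such that, for fixed $p$ and $\eta$, the following holds almost surely for large $n$. Given any orbit, let $v$ be a grid point nearest to its variances, and let $\cT=\{y:\sum_{t\le p}|y_t-u_t|_2\le K_0\eta\}$. Then
\[
\int_\cT w_v(y)\,dy\ge e^{-K_0\eta n}
\]
in the open case. The same holds in the closed case if $\vartheta^{p-1}\le\eta$ and $|u_{p+1}-u_1|_2\le\eta^2$.
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_p$ be independent standard Gaussian vectors. Consider the random path $y=u+e$, where
\[
e_1=\eta_1\zeta_1,\qquad e_{t+1}=WD_te_t+\eta_{t+1}\zeta_{t+1}.
\]
Its density at $y$ is $\prod_t\gamma_{\eta_t^2I_n}(\eta_t\zeta_t)$. By Lemma~\ref{lem:chains}(b) and \eqref{eq:slope}, $\diag\Cov(e_t)$ is within $o(1)$ in $|\cdot|_2$ of a scalar bounded by $C\sum_{j\le t}\eta_j^2\theta^{t-j}\le C\eta_t^2$. Since $e_t$ is Gaussian, $\E\av{e_t^4}\le C\eta_t^4$ for large $n$.

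Write $y_t-Wf_t=\eta_t(\zeta_t+r_t)$. For $t\ge2$, Taylor's formula gives
\[
\eta_t|r_t|_2\le C\av{e_{t-1}^4}^{1/2}+C/n,\qquad\text{so}\qquad\E|r_t|_2^2\le C\eta_t^2 .
\]
In the open case $|r_1|_2=|u_1|_2\le3g$. In the closed case $\eta|r_1|_2\le|u_1-u_{p+1}|_2+C|e_p|_2+C/n$. In both cases $\E|r_1|_2^2\le C\eta^2$.

The ratio of $w_v(y)$ to the density of $y$ is at least $e^{-nL}$, where
\[
L=\sum_t\big(|\zeta_t|_2|r_t|_2+|r_t|_2^2\big),\qquad\E L\le C\eta .
\]
Also $\E\sum_t|e_t|_2\le C\eta$. By Markov's inequality, with probability at least $1/2$ both $L$ and $\sum_t|e_t|_2$ are at most $4C\eta$. Integrating over this event proves the lemma.
\end{proof}

Let $\mathcal Q$ be the compact set of matrices $\diag(\eta_t^2)+Q'$ with $Q'\succeq0$ and $Q'_{tt}\le g^2$. For $Q\in\mathcal Q$, let $\P_Q$ be the law under which the $n$ vectors $y^i=(y_{1,i},\dots,y_{p,i})$ are independent $\cN(0,Q)$.

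\begin{lemma}\label{lem:first}
Let $\cE_v\subset\{\max_t|y_t|_2\le3g+K_0\}$ be Borel sets that do not depend on $W$. Suppose that, uniformly in $v$ and $Q\in\mathcal Q$,
\[
\P_Q\big(y\in\cE_v,\ \|Q(y)-Q\|\le1/n\big)\le e^{-c_1n+o(n)} .
\]
If $c_2<c_1$, then almost surely for large $n$ we have $\int_{\cE_v}w_v<e^{-c_2n}$ for every grid point $v$.
\end{lemma}

\begin{proof}
For fixed $y$, the vectors $f_t$ are deterministic. Convolving Gaussians gives $\E_Ww_v(y)=\prod_{i\le n}\gamma_{Q(y)}(y^i)$, in both the open and the closed case. Take a $1/n$-net of $\mathcal Q$, of polynomial size. Elements of $\mathcal Q$ are bounded below by $\eta_p^2I_p$, and $\sum_i\|y^i\|^2=O(n)$ on $\cE_v$. Replacing $Q(y)$ by a net point within $1/n$ therefore changes the product by a bounded factor. Thus $\E_W\int_{\cE_v}w_v\le e^{-c_1n+o(n)}$. Conclude by Markov's inequality, a union bound over $v$, and the Borel--Cantelli lemma.
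\end{proof}

\subsection{Orbits Are Nearly Finite-Dimensional}

For a path $y$ of length $p$, let $d_r(y)$ be the minimum of $p^{-1}\sum_t\operatorname{dist}(y_t,V)^2$ over subspaces $V\subset\R^n$ of dimension at most $r$. Distances are measured in $|\cdot|_2$.

\begin{lemma}\label{lem:rank}
For every $\beta\in(0,1)$ there is $r$ such that, for each fixed $p\ge1/\beta$, almost surely for large $n$, every orbit has $d_r(u_1,\dots,u_p)\le C\beta$.
\end{lemma}

\begin{proof}
We use the open weight. By \eqref{eq:slope}, every path in the tube $\cT$ of an orbit satisfies
\begin{equation}\label{eq:tubeslope}
\max_t|y_t|_2\le3g+K_0,\qquad\sum_{t<p}\Big(g^2\av{\psi_{v_t}'(y_t)^2}-\theta\frac{v_{t+1}}{v_t}\Big)_+\le C .
\end{equation}
We will find $r=r(\beta)$ with the following property. Outside an event of $\P_Q$-probability $O(e^{-(K_0+1)n})$, the conditions \eqref{eq:tubeslope} and $\|Q(y)-Q\|\le1/n$ imply $d_r(y)\le C\beta$. By Lemmas~\ref{lem:tube} and~\ref{lem:first}, every tube then contains a path with $d_r(y)\le C\beta$. Since $d_r(u)\le2d_r(y)+2K_0^2/p$, the lemma follows.

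Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\tilde Q=(Q_{tl}/\sqrt{v_tv_l})_{t,l}$, with $\lambda_j=0$ for $j>p$. Put $e_r=p^{-1}\sum_{j>r}\lambda_j$. Then $e_0\le C$ and $\lambda_{r+1}\le Cp/r$. Under $\P_Q$ we may write
\[
y_t=\sqrt{v_t}\sum_j\sqrt{\lambda_j}\,\phi_j(t)\,G_j=y_t'+y_t''
\]
with independent $G_j\sim\cN(0,I_n)$, where $y'$ collects the terms with $j\le r$. The entries of $y_t''$ have a common variance $c_t\le C$, and $p^{-1}\sum_tc_t/v_t=e_r$.

Condition on $G_1,\dots,G_r$ and consider
\[
\Phi=\frac1p\sum_{t<p}\frac{g^2}{v_{t+1}}\Big(\big|f_{t+1}-\psi_{v_t+c_t}(y_t')\big|_2^2-c_t\av{\psi_{v_t}'(y_t)^2}\Big).
\]
The conditional mean of $f_{t+1}$ is $\psi_{v_t+c_t}(y_t')$. So the conditional mean of $\Phi$ is nonpositive, by the one-dimensional Poincar\'e inequality. As a function of $(G_j)_{j>r}$, $\Phi$ has Lipschitz constant $C\sqrt{\lambda_{r+1}/(pn)}\le C/\sqrt{rn}$. Hence there is $r_0(\beta)$ such that, for $r\ge r_0$, we have $\Phi\le\beta$ outside probability $e^{-(K_0+1)n}$. With \eqref{eq:tubeslope} and $p\ge1/\beta$, this gives
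\begin{equation}\label{eq:compress}
\frac1p\sum_{t<p}\frac{g^2}{v_{t+1}}\big|f_{t+1}-\psi_{v_t+c_t}(y_t')\big|_2^2\le\theta e_r+C\beta .
\end{equation}

Outside probability $e^{-(K_0+1)n}$, the matrix with rows $G_1,\dots,G_r$ has norm at most $C\sqrt n$. The vectors $\psi_{v_t+c_t}(y_t')$ then lie in a $C$-Lipschitz image of a ball of radius $C$ in $\R^{r+1}$. They are within $\beta$ of a set of $r'=\lceil(C/\beta)^{r+1}\rceil$ vectors, and we may assume $r'\ge r$. By \eqref{eq:compress}, the path $(gf_t/\sqrt{v_t})_t$ has $d_{r'}\le\theta e_r+C\beta$.

The normalized Gram matrix of this path differs from $\tilde Q$ by $\diag(\eta_t^2/v_t)+o(1)$, which has nuclear norm at most $C$. By the Eckart--Young theorem,
\[
e_{r'}\le\theta e_r+C\beta .
\]
Iterate this from $r_0$ a number $j$ of times with $\theta^j\le\beta$. We reach $r=r(\beta)$ with $e_r\le C\beta$. For this $r$, the quantity $(p^{-1}\sum_t|y_t''|_2^2)^{1/2}$ has mean at most $C\sqrt\beta$ and Lipschitz constant $C/\sqrt{rn}$. It is at most $C\sqrt\beta$ outside probability $e^{-(K_0+1)n}$, and its square bounds $d_r(y)$.
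\end{proof}

\subsection{Nearly Closed Orbits Are Small}

\begin{lemma}\label{lem:closed}
For every $\eps>0$ there are $\eta>0$ and $p_0$ such that, for each fixed $p\ge p_0$, almost surely for large $n$, every orbit with
\[
|u_{p+1}-u_1|_2+|v_{p+1}-v_1|\le\eta^2
\]
satisfies $\max_{t\le p}|u_t|_2<\eps$.
\end{lemma}

\begin{proof}
We first note that, for $c\ge0$ and $v>0$,
\begin{equation}\label{eq:hermite}
\E\psi_v(\sqrt cZ)^2\le\frac cv\,\E\chi_v(\sqrt cZ).
\end{equation}
Indeed, let $\alpha_j$ be the normalized Hermite coefficients of $\sigma(\sqrt{c+v}\,\cdot)$. Then $\alpha_0=0$ because $\sigma$ is odd. The left side equals $\sum_j\alpha_j^2(c/(c+v))^j$, which is at most $c/(c+v)$ times $\sum_j\alpha_j^2=\E\psi_v^2+\E\chi_v$. Rearranging gives \eqref{eq:hermite}.

We use the closed weight and read indices modulo $p$. Let $\beta>0$ and suppose $\eta^2\le\beta$. Let $\cE_v$ be the set of paths with
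\[
\eps/2\le\max_t|y_t|_2\le3g+K_0,\qquad\max_t\big|v_{t+1}-s^2-g^2\av{\chi_{v_t}(y_t)}\big|\le\beta .
\]
Under $\P_Q$, the entries of $y_t$ are independent $\cN(0,c_t)$, where $c_t=Q_{tt}\le1+g^2$. Outside probability $6pe^{-c_\beta n}$, all the averages $\av{y_t^2}$, $\av{\psi_{v_t}(y_t)^2}$ and $\av{\chi_{v_t}(y_t)}$ are within $\beta$ of their means. The rate $c_\beta>0$ depends on neither $p$ nor $\eta$.

Suppose that this occurs, that $y\in\cE_v$, and that $\|Q(y)-Q\|\le1/n$. By \eqref{eq:hermite},
\[
c_{t+1}\le g^2\E\psi_{v_t}(\sqrt{c_t}Z)^2+C\beta\le\frac{c_t}{v_t}(v_{t+1}-s^2)+C\beta,\qquad\text{so}\qquad\frac{c_{t+1}}{v_{t+1}}\le\theta\frac{c_t}{v_t}+C\beta .
\]
Taking the maximum around the cycle gives $\max_tc_t\le C\beta$, and so $\max_t|y_t|_2^2\le C\beta$. Fix $\beta$ small enough that this contradicts $y\in\cE_v$. Then Lemma~\ref{lem:first} applies with $c_1=c_\beta$.

Choose $\eta$ so small that $K_0\eta<\min(c_\beta,\eps/2)$ and $CK_0\eta\le\beta$. Choose $p_0$ with $\vartheta^{p_0-1}\le\eta$. An orbit violating the lemma would have its tube contained in $\cE_v$. Lemma~\ref{lem:tube} would give $\int_{\cE_v}w_v\ge e^{-K_0\eta n}$, contradicting Lemma~\ref{lem:first}.
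\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

All statements below hold almost surely for large $n$. A time shift of an orbit is an orbit.

\emph{Step 1: most times are small.} Fix $\eps$ and take $\eta,p_0$ from Lemma~\ref{lem:closed}. By Lemma~\ref{lem:rank} and Markov's inequality, there is $r$ with the following property for all large fixed $k$. For all but $\eps k$ times $t\le k$, the vector $u_t$ is within $\eta^2/8$ of a subspace $V$ of dimension $r$.

Partition $\{u\in V:|u|_2\le3g\}\times\cI$ into $N_0$ cells of diameter at most $\eta^2/2$ for the metric $|u-u'|_2+|v-v'|$. The number $N_0$ does not depend on $k$. Take $k$ with $\eps k>N_0(p_0+1)$, and suppose that more than $2\eps k$ times $t\le k$ have $|u_t|_2\ge\eps$. Then two of these times, at least $p_0$ apart, are close to $V$ and project into the same cell. This contradicts Lemma~\ref{lem:closed}. So at most $2\eps k$ of any $k$ consecutive times have $|u_t|_2\ge\eps$.

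\emph{Step 2: returns to the fixed point.} We have $|v_{t+1}-F(v_t)|\le C|u_t|_2$, and $F$ is Lipschitz on $\cI$. By (C2), for each $\eps'>0$ there are $j$ and $\eps<1/(4j)$ with this property: after $j$ consecutive times with $|u_t|_2<\eps$, the orbit is within $\eps'$ of $(0,q)$. Step 1 provides such a run in every window of $k$ steps, for a suitable $k=k(\eps')$.

\emph{Step 3: no excursions.} Given $\eps$, take $\eta,p_0$ from Lemma~\ref{lem:closed}, and take $k$ from Step 2 with $\eps'=\eta^2/2$. For $t>k$, the orbit is within $\eps'$ of $(0,q)$ at some $t_1\in(t-k,t]$ and at some $t_2\in[t+p_0,t+p_0+k)$. Lemma~\ref{lem:closed}, applied for the finitely many lengths $p\in[p_0,p_0+2k]$, gives $|u_t|_2<\eps$. Since $\eps$ is arbitrary, Step 2 also gives the bound on $|v_t-q|$. \qed

\section{Proof of Linear Equivalence}\label{sec:equiv}

\subsection{Nuclear Norm}

\begin{lemma}\label{lem:cov}
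There is a deterministic sequence $\eps_t\to0$ such that, for almost every $W$ and all fixed $t\ge r\ge1$, uniformly in $x_0$,
\[
|\Cov(x_t,x_r)-\Sigma_{t-r}|_1+|\Cov(x_t,z_r)-bs(bW)^{t-r}|_1\le\min(\eps_r,C\vartheta^{t-r})+o(1).
\]
Moreover, $|\E x_t|_2$, $|\E\av{h_t^2}-q|$ and $n^{-1}\sum_id_{\rm TV}(h_{t,i},\cN(0,q))$ are at most $\eps_t+o(1)$.
\end{lemma}

\begin{proof}
The last sentence follows from Proposition~\ref{prop:finite} and Theorem~\ref{thm:stable}. For the covariance, compare the two sums
\[
\sum_{i=0}^{r-1}J_{t,r-i}\Lambda_{r-i}J_{r,r-i}^\top\qquad\text{and}\qquad\Sigma_{t-r}=a(1-\rho)\sum_{i\ge0}(bW)^{t-r+i}\big((bW)^i\big)^\top .
\]
By \eqref{eq:J}, \eqref{eq:powers} and the Cauchy--Schwarz inequality, their $i$th terms have $|\cdot|_1$ at most $C\vartheta^{t-r+2i}$, up to $o(1)$ in the finite sum. This proves the exponential bound. It also reduces the other bound to the terms with $t-r\le\ell$ and $i\le\ell$, at the cost of an error $C\vartheta^\ell$. For these terms, use
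\[
|D_j-bI_n|_2+|\Lambda_j-a(1-\rho)I_n|_2\le C(|u_j|_2+|v_j-q|)
\]
and Theorem~\ref{thm:stable}. Let $r\to\infty$ and then $\ell\to\infty$. The matrix $sJ_{t,r}D_r$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
The case $t=k$ is Lemma~\ref{lem:cov}, because $|(\E x_{k+\tau})(\E x_k)^\top|_1\le|\E x_k|_2$. For $t>k$, condition on $x_{t-k}$ and use convexity.
\end{proof}

The same conditioning, with $k$ arbitrarily large, gives
\begin{equation}\label{eq:statnuc}
|\E_\pi x_{t+\tau}x_t^\top-\Sigma_\tau|_1=o(1),\qquad|\E_\pi x_tz_{t-\tau}^\top-\Gamma|_1=o(1).
\end{equation}

\subsection{Limiting Spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(ii)]
By \eqref{eq:statnuc}, it suffices to treat $Y=\Sigma/a$. This matrix has bounded norm and satisfies $Y=(1-\rho)I_n+b^2WYW^\top$. Pass to a subsequence along which its spectral distribution converges to some $\nu$. Put
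\[
m(i_1,\dots,i_k)=\av{WY^{i_1}W^\top\cdots WY^{i_k}W^\top},\qquad m(\emptyset)=1 .
\]
Expand $Y$ in its norm-convergent series and apply Lemma~\ref{lem:SD} at the first $W$. In each word of $Y^i$, every initial segment has at least as many factors $W$ as $W^\top$. A balanced splitting therefore never occurs inside a power of $Y$, and
\[
g^{-2}m(i_1,\dots,i_k)=\av{Y^{i_1}}m(i_2,\dots,i_k)+\sum_{j=2}^km(i_2,\dots,i_{j-1},i_j+i_1)\,m(i_{j+1},\dots,i_k)+o(1).
\]
This recursion determines the limits of $m$ from the moments of $\nu$. It also holds when $Y$ is replaced by a deterministic diagonal matrix with limiting law $\nu$. In that case $g^{-2}WYW^\top$ has limiting law $\MP_1\boxtimes\nu$ by the Marchenko--Pastur theorem~\cite{SB}. Hence $\nu$ solves \eqref{eq:nu}.

In \eqref{eq:nu}, the $k$th moment of $\nu$ equals $\rho^k$ times itself plus a polynomial in lower moments. This proves uniqueness. The first two moments are $1$ and $1/(1-\rho^2)$.
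\end{proof}

\subsection{Frobenius Norm}\label{sec:frob}

Let $\xi(h)=\sigma(h)-bh$ and $\xi_t=\xi(h_t)$. The remaining task is to show that the stationary covariance $K_\xi=\E_\pi\xi_t\xi_t^\top$ is close to a scalar.

\begin{proposition}\label{prop:xi}
For almost every $W$, $|K_\xi-c_*^2I_n|_2=o(1)$.
\end{proposition}

Fix an integer $m\ge1$ and a small $\eps>0$, and let $p=\lceil m\sqrt n\rceil$. In this subsection $C$ depends on neither $m$ nor $\eps$. We write $o_\eps$ for a bound, valid for large $n$, that tends to zero with $\eps$. Let $\|w\|_{[\eps]}$ be the Euclidean norm of the $\lceil\eps n\rceil$ entries of $w\in\R^n$ that are largest in absolute value. For a matrix $Y$ with rows $Y_t\in\R^n$, put $\|Y\|_{[\eps]}=\sup_{\|e\|=1}\|Y^\top e\|_{[\eps]}$.

Take two independent stationary trajectories of length $p$ with the same $W$, and list them consecutively as $h_1,\dots,h_{2p}$. Let $H,X,\Xi$ have rows $h_t,x_t,\xi_t$. Let $S$ be the $2p\times2p$ matrix with $S_{t,t-1}=1$ for $t\notin\{1,p+1\}$ and all other entries zero. Put $s_t^2=q$ for $t\in\{1,p+1\}$ and $s_t^2=s^2$ otherwise. Define
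\[
V=H-SXW^\top,\qquad Q=\diag(s_t^2)+\frac{g^2}nSXX^\top S^\top=LL^\top .
\]
Here $L=\diag(\ell_t)+E$ is the Cholesky factor, with $E$ strictly lower triangular and $\ell_t^2\in\cI$. Set
\[
G=L^{-1}H,\qquad A=EL^{-1},\qquad U=EG=AH,\qquad\bar\Xi_t=\psi_{\ell_t^2}(U_t)-bU_t,\qquad N=\Xi-\bar\Xi .
\]
Then $h_t=U_t+\ell_tG_t$. The vector $U_t$ is the Gaussian prediction of $h_t$ by an observer who sees the earlier rows but not $W$. Since $Q\succeq s^2I$ and $A=I-\diag(\ell_t)L^{-1}$,
\begin{equation}\label{eq:A}
\|A\|\le C,\qquad\|A\|_F\le C\|E\|_F,\qquad\|E\|_F\le C\|\off Q\|_F .
\end{equation}
Superscripts $(1)$ and $(2)$ denote the first and last $p$ rows. The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:sparse}
Almost surely, for each $k\ge1$, every $w$ with $\|w\|\le1$ and $\sum_i|w_i|\le\sqrt{\eps n}$ satisfies $\|W^kw\|_{[\eps]}\le C_k\,o_\eps$.
\end{lemma}

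\begin{lemma}\label{lem:window}
For almost every $W$ and large $n$, the following hold with probability at least $1-e^{-c_{m,\eps}n}$.
\begin{itemize}
\item[(i)] For all $t$, each of $\|E_t\|$, $|\ell_t^2-q|$, $|\av{h_t^2}-q|$, $|\av{h_t\xi_t}|$ and $|\av{\xi_t^2}-c_*^2|$ is at most $C\eps$.
\item[(ii)] $\|V\|+\|G\|+\|N\|\le C\sqrt n$. The off-diagonal parts of $GG^\top$, $GN^\top$ and $NN^\top$ have Frobenius norm at most $Cmn$.
\item[(iii)] $G=G'+G''$ with $\|G'\|_{[\eps]}\le o_\eps\sqrt n$ and $\|G''\|_F\le C\sqrt n$.
\item[(iv)] $\displaystyle\|N^{(1)}N^{(2)\top}\|_F^2\le\sum_{t>p}\sum_{i\le n}\Var_Z\xi(U_{ti}+\ell_tZ)\sum_{r\le p}N_{ri}^2+Cmn^2$.
\end{itemize}
\end{lemma}

The key estimate bounds the predictable part of $\Xi$ independently of the window length.

\begin{lemma}\label{lem:boot}
There is $R=R(\sigma,g,s)$ such that, for each $m$ and all sufficiently small $\eps$, the event of Lemma~\ref{lem:window} implies $\|\bar\Xi\|_F\le R\sqrt n$ for large $n$.
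\end{lemma}

\begin{proof}
By (i) and (ii), $\|U_t\|\le C\eps\sqrt n$. Since $\psi_v(0)=0$ and $\psi_q'(0)=b$, we have
\[
|\bar\Xi_{ti}|\le C|U_{ti}|\min(1,\eps+|U_{ti}|).
\]
Apart from its $\lceil\eps n\rceil$ largest entries, $U_t$ is bounded by $C\sqrt\eps$. Therefore
\begin{equation}\label{eq:xibar}
\|\bar\Xi_t\|\le C\sqrt\eps\,\|U_t\|+C\|U_t\|_{[\eps]},\qquad\sum_i|\bar\Xi_{ti}|\le C\eps\sqrt n\,\|U_t\| .
\end{equation}
In particular $|\bar\Xi_t|_2\le C\eps$. With (i), this gives $|\av{G_t^2}-1|+|\av{G_tN_t}|\le C\eps$.

We argue by induction. Suppose that the first $t-1$ rows of $\bar\Xi$ have Frobenius norm at most $R\sqrt n$, where $R\ge1$. From now on, restrict $H,U,Q,L,E,A$ to indices at most $t$. In the formulas for these matrices, only the first $t-1$ rows of $X$ and $\Xi$ appear.

\emph{Spectral bounds.} Iterating $H=S(bH+\Xi)W^\top+V$ gives
\begin{equation}\label{eq:filter}
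H=\sum_{k\ge0}S^k\big(S(N+\bar\Xi)W^\top+V\big)(bW^\top)^k .
\end{equation}
By \eqref{eq:powers} and (ii), each of $H$ and $SX$ is the sum of a matrix of spectral norm at most $C\sqrt n$ and a matrix of Frobenius norm at most $CR\sqrt n$. Hence $\|L\|\le CR$. If $R$ is large, Weyl's inequality also shows that $Q$ has at most $CR$ eigenvalues above $R$. Let $P$ be the projection onto their eigenvectors.

\emph{Frobenius bounds.} Insert $X=bLG+N+\bar\Xi$ into $XX^\top/n$. The main term is $b^2Q$. The terms containing $\bar\Xi$ have Frobenius norm at most $CR^2$. The off-diagonal matrices in (ii) contribute at most $CR^2m$. The diagonals of $GG^\top/n-I$ and $GN^\top/n$ have norm at most $C\eps$, so they contribute at most $CR\eps\|E\|_F$ off the diagonal. Consequently
\[
\|\off Q\|_F\le\rho\,\|\off Q\|_F+CR\eps\|E\|_F+CR^2m .
\]
For small $\eps$, \eqref{eq:A} now yields
\begin{equation}\label{eq:crude}
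\|A\|_F+n^{-1/2}\|U\|_F\le CR^2m .
\end{equation}

\emph{Large entries.} Let $\|e\|\le1$. By \eqref{eq:xibar}, the vector $\bar\Xi^\top e$ has Euclidean norm at most $C\|U\|_F$ and $\ell^1$ norm at most $C\eps\sqrt n\|U\|_F$. Every occurrence of $\bar\Xi$ in \eqref{eq:filter} carries at least one factor $W$. We use Lemma~\ref{lem:sparse} for the initial terms of that sum and \eqref{eq:powers} for its tail, and obtain
\[
\|H\|_{[\eps]}\le C\sqrt n+o_\eps\|U\|_F .
\]
Now decompose $U=APH+A(I-P)LG'+A(I-P)LG''$. We have $\|AP\|_F\le C\sqrt R$ and $\|(I-P)L\|\le\sqrt R$. Thus
\[
\Big(\sum_{r\le t}\|U_r\|_{[\eps]}^2\Big)^{1/2}\le C\sqrt R\,\|H\|_{[\eps]}+\sqrt R\,\|A\|_F\|G'\|_{[\eps]}+C\sqrt R\,\|G''\|_F .
\]
By \eqref{eq:xibar}, \eqref{eq:crude} and (iii), the first $t$ rows of $\bar\Xi$ have Frobenius norm at most
\[
\big(C\sqrt R+o_\eps R^3m\big)\sqrt n .
\]
Choose $R$ with $C\sqrt R\le R/2$, and then choose $\eps$ small. This closes the induction.
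\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xi}]
Work on the event of Lemma~\ref{lem:window}. The variance in (iv) is always at most $C$. Outside a set $I_t$ of $\lceil\eps n\rceil$ indices it is at most $c_*^2+C\sqrt\eps$. By (i) and \eqref{eq:xibar}, $\|N^{(1)}\|_F^2\le(c_*^2+C\eps)pn$. Since $|N_{ri}|\le C(1+|G_{ri}|)$, part (iii) gives $\sum_{i\in I_t}\sum_{r\le p}N_{ri}^2\le o_\eps pn$. Hence
\[
\|N^{(1)}N^{(2)\top}\|_F^2\le(c_*^4+o_\eps+C/m)\,p^2n .
\]
By (ii) and Lemma~\ref{lem:boot}, $\|\Xi^{(1)}\Xi^{(2)\top}-N^{(1)}N^{(2)\top}\|_F\le Cn\le Cp\sqrt n/m$.

The two trajectories are independent and stationary, so $\E\|\Xi^{(1)}\Xi^{(2)\top}\|_F^2=p^2n\av{K_\xi^2}$. The exceptional event is exponentially unlikely and all moments grow polynomially in $n$, so it contributes $o(1)$. Let $n\to\infty$, then $\eps\to0$, then $m\to\infty$. We get $\limsup\av{K_\xi^2}\le c_*^4$. Part (i) also gives $\av{K_\xi}\to c_*^2$, and the proposition follows.
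\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(i) and (iii)]
In the stationary state, $x_t=\sum_{k\ge0}(bW)^k(\xi_{t-k}+bsz_{t-k})$. By the Cauchy--Schwarz inequality, \eqref{eq:powers} and Proposition~\ref{prop:xi},
\[
K\preceq C\sum_{k\ge0}\vartheta^{-k}(bW)^k(K_\xi+I_n)\big((bW)^k\big)^\top\preceq CI_n+P_0
\]
for some $P_0\succeq0$ with $\|P_0\|_F=o(\sqrt n)$.

Let $\Delta$ be the difference between the stationary covariance of $(x_{t+\tau},x_t)$ and its counterpart for \eqref{eq:lin}. Then $-CI\preceq\Delta\preceq CI+2\diag(P_0,P_0)$, and $\|\Delta\|_*=o(n)$ by \eqref{eq:statnuc}. By Weyl's inequality the eigenvalues of $\Delta$ satisfy $|\lambda_j|\le C+p_j$, where $\sum_jp_j^2=o(n)$. Hence
\[
\|\Delta\|_F^2\le C\|\Delta\|_*+o(\sqrt n)\|\Delta\|_F,
\]
which proves (i). Part (iii) follows from (i) and the first two moments of $\nu$.
\end{proof}

\section{Proof of the Dyson Equation and the Test Error}\label{sec:dyson}

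In this section constants may also depend on $\alpha,\delta,\tau$. Let $w_t=(x_t,y_t)\in\R^{2n}$. Let $\mathbf K_j$ be the stationary covariance at lag $j$ of the corresponding vector for \eqref{eq:lin}. By \eqref{eq:powers}, $\sum_{j\in\mathbb Z}\|\mathbf K_j\|\le C$. For $A\in\R^{2n\times2n}$ and a block length $k$, the Toeplitz matrix
\[
\cT(A)=\big(n^{-1}\tr(A\mathbf K_{r-t})\big)_{1\le t,r\le k}
\]
therefore has norm at most $C\|A\|$, uniformly in $k$.

\begin{lemma}\label{lem:block}
There is a sequence $\eps_k'\to0$ with the following property. If $A$ is determined by the inputs up to time $t_0\ge0$ and $\|A\|\le1$, then uniformly in $t_0$ and $A$,
\[
\E\,\Big\|\big(n^{-1}w_{t_0+t}^\top Aw_{t_0+r}\big)_{1\le t,r\le k}-\cT(A)\Big\|_*\le k\eps_k'+o(1).
\]
\end{lemma}

\begin{proof}
Condition on the past, and split $w_{t_0+t}$ into its conditional mean $\bar w_t$ and a fluctuation $\tilde w_t$. By Lemma~\ref{lem:cov},
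\[
n^{-1}\E\sum_{t\le k}\|\bar w_t\|^2\le\tau+\sum_{t\le k}\eps_t^2+o(1).
\]
By the Cauchy--Schwarz inequality, the terms containing $\bar w$ have expected nuclear norm at most a vanishing fraction of $k$.

Each $n^{-1}\tilde w_t^\top A\tilde w_r$ has conditional variance $O(1/n)$ by the Poincar\'e inequality. By Lemma~\ref{lem:cov}, its conditional mean differs from $\cT(A)_{tr}$ by at most $C\vartheta^{|t-r|}+o(1)$. The difference is also at most $o(1)$ plus a quantity that vanishes as $t\wedge r\to\infty$. Its sum over $t,r\le k$ is thus a vanishing fraction of $k$, and this sum bounds the nuclear norm.
\end{proof}

\subsection{First Deterministic Equivalent}

We include a parameter $\beta$ for later use. Take $|\beta|\le\beta_0$, with $\beta_0>0$ so small that $\beta_0\|\Sigma\|\le\delta/2$. Let $\omega=\omega_\beta\in(0,1]$ solve
\begin{equation}\label{eq:beta}
\omega+\omega T^{-1}\tr(\Sigma M_\beta)=1,\qquad M_\beta=\big(\delta I_n+(\omega+\beta)\Sigma\big)^{-1}.
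\end{equation}
The left side of the first equation has derivative at least one in $\omega$. So the solution is unique, and its first two derivatives in $\beta$ are bounded uniformly in $n$. At $\beta=0$ we recover \eqref{eq:dyson}.

The matrix $M_\beta$ is uniformly approximated by polynomials in $\Sigma$, and hence by combinations of balanced words. Lemma~\ref{lem:chains}(a) and \eqref{eq:powers} give
\begin{equation}\label{eq:charge}
\sum_{i\ne0}|\av{\Sigma_iM_\beta}|=o(1).
\end{equation}

Fix $k$ and put $\beta_j=\beta+\omega(1-jk/T)$ for $0\le j\le T/k$. Define
\[
R_j=\Big(\delta I_n+\beta_j\Sigma+\frac1T\sum_{t\le jk}x_tx_t^\top\Big)^{-1},\qquad d_j=\sup_{\|U\|\le1}\E|\av{U(R_j-M_\beta)}| .
\]
Then $\|R_j\|\le2/\delta$ and $d_0=0$. Let $R$ be obtained from $R_{j-1}$ by replacing $\beta_{j-1}$ with $\beta_j$. Let $X\in\R^{n\times k}$ contain the $j$th block of states, and put $Q=X^\top RX/T\succeq0$. The resolvent and Woodbury identities give
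\[
R-R_{j-1}=\frac{\omega k}TR\Sigma R+O(k^2/T^2),\qquad R_j-R=-\frac1TRX(I_k+Q)^{-1}X^\top R .
\]
Regard $n\times n$ matrices as acting on the first component of $\R^{2n}$. Since $\tr\cT(RUR)=k\av{UR\Sigma R}$,
\begin{equation}\label{eq:incr}
\av{U(R_j-R_{j-1})}=\frac1T\tr\Big(\omega\cT(RUR)-(I_k+Q)^{-1}\frac{X^\top RURX}n\Big)+O(k^2/T^2).
\end{equation}
Use the resolvent identity, Lemma~\ref{lem:block}, \eqref{eq:charge} and the bound $\sum_i\|\Sigma_i\|\le C$ to get
\begin{equation}\label{eq:Q}
\E\|(I_k+Q)^{-1}-\omega I_k\|_*\le\E\|Q-T^{-1}\tr(\Sigma M_\beta)I_k\|_*\le Ck(\eps_k'+d_{j-1})+o(1).
\end{equation}
Apply Lemma~\ref{lem:block} once more in \eqref{eq:incr}, together with $\|\cT(RUR)\|\le C$. This gives
\[
d_j\le d_{j-1}+\frac{Ck}T\big(\eps_k'+d_{j-1}+o(1)\big),\qquad\text{so}\qquad\max_jd_j\le C\eps_k'+o(1).
\]
The final incomplete block changes normalized traces by $O(k/n)$. Taking $\beta=0$ and $k$ large proves the first assertion of Theorem~\ref{thm:dyson}. For the second, take $U=I_n$ and let $\delta$ vary. Equation \eqref{eq:dyson} is the Marchenko--Pastur equation with population covariance $\Sigma$~\cite{SB}. \qed

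\subsection{Second Deterministic Equivalent}

Let $\cR(B)=1-2\av{B\Gamma}+\av{B\Sigma B^\top}$ be the risk in the linear network. Define
\[
\mathcal V_j=\min_B\Big\{\delta|B|_2^2+\beta_j\cR(B)+\frac1T\sum_{t\le jk}|y_t-Bx_t|_2^2\Big\}.
\]
Let $\mathcal V(\beta)$ be the same minimum with coefficient $\beta$ and all $T$ samples. Write $\bar{\mathcal V}(\beta)=\mathcal V_0$.

With probability $1-o(1)$, the Gaussian matrix $(y_1,\dots,y_T)$ has norm at most $C\sqrt T$. On this event all the minimizers have bounded spectral norm. Indeed, they have the form $(\beta_j\Gamma^\top+T^{-1}\sum y_tx_t^\top)R_j$, and $T^{-1}\sum x_tx_t^\top\preceq R_j^{-1}$. At step $j$ we only need this norm bound for the columns before the $j$th block, which is an event determined by the past.

Let $B$ be the minimizer with coefficient $\beta_j$ and the first $j-1$ blocks. Let $Y$ contain the $j$th block of targets. Lowering the coefficient from $\beta_{j-1}$ to $\beta_j$, and then completing the square, gives
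\[
\mathcal V_j-\mathcal V_{j-1}=-\frac{\omega k}T\cR(B)+\frac1T\tr\Big((I_k+Q)^{-1}\frac{(Y-BX)^\top(Y-BX)}n\Big)+O(k^2/T^2).
\]
Apply Lemma~\ref{lem:block} with $A=(-B,I_n)^\top(-B,I_n)$, for which $\tr\cT(A)=k\cR(B)$, and use \eqref{eq:Q}. On the event above, the increment has $L^1$ norm at most $(Ck/T)(\eps_k'+o(1))$. Summing over $j$ and taking $k$ large, we obtain $\mathcal V(\beta)-\bar{\mathcal V}(\beta)\to0$ in probability for each $|\beta|\le\beta_0$.

The function $\mathcal V$ is concave and $\bar{\mathcal V}''$ is uniformly bounded. Comparing difference quotients on both sides of zero gives $\mathcal V'(0)-\bar{\mathcal V}'(0)\to0$ in probability. By the envelope theorem,
\[
\mathcal V'(0)=\cR(\hat B),\qquad\bar{\mathcal V}'(0)=(1+\omega')\,\cR\big(\Gamma^\top(\Sigma+\kappa I_n)^{-1}\big),
\]
where $\omega'$ is the derivative of $\omega_\beta$ at zero. The last risk equals the numerator in Theorem~\ref{thm:test}. Differentiating \eqref{eq:beta} gives
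\[
\omega'=(1+\omega')\,T^{-1}\tr\big(\Sigma^2(\Sigma+\kappa I_n)^{-2}\big),
\]
so $1+\omega'$ is the reciprocal of the denominator. Finally, $\Etest-\cR(\hat B)=o(1)$ by \eqref{eq:statnuc} and $\|\hat B\|\le C$. This proves Theorem~\ref{thm:test}. \qed

\section{Concluding Remarks}\label{sec:end}

For the network \eqref{eq:net}, Gaussian equivalence survives both the reuse of weights and chaos. Individual trajectories may separate, but the averaged dynamics satisfies \eqref{eq:slope} at every gain. The count of closed paths turns that averaged contraction into a statement about every initial state.

Several questions remain open. Our proofs give no rates and do not control the largest eigenvalue of $K$ at order one. They do not bound the mixing time in total variation. They need $s>0$ to be fixed, so autonomous chaos is not covered. Continuous time would require a two-time version of \eqref{eq:slope}. For activations that are not odd, the fixed point $(0,q)$ should be replaced by a nonzero one that depends on $W$.

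\appendix

\section{Preliminary Results}

We use the Gaussian Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$. We also use Gaussian concentration: $\P(f-\E f\ge t)\le e^{-t^2/2L^2}$ for $L$-Lipschitz $f$. For these, and for net arguments, see~\cite{BLM,Ver}.

Let $z,z'$ be independent standard Gaussian vectors and let $z^\beta=\beta z+\sqrt{1-\beta^2}z'$. For Lipschitz vector-valued maps $f_1,f_2$ with Jacobians $\partial f_1,\partial f_2$, the covariance identity~\cite{BGH} reads
\begin{equation}\label{eq:covid}
\Cov(f_1(z),f_2(z))=\int_0^1\E\big[\partial f_1(z)\,\partial f_2(z^\beta)^\top\big]d\beta .
\end{equation}

Suppose that a real random variable $h$ with a density satisfies $\E[(h-\E h)f(h)]=\E[f'(h)S]$ for all Lipschitz $f$. Stein's bound~\cite[Theorem 3.3.1]{NP} then gives, for every $v>0$,
\begin{equation}\label{eq:stein}
d_{\rm TV}\big(h,\cN(\E h,v)\big)\le\frac2v\,\E|S-v| .
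\end{equation}

Finally, let $y$ have independent centered entries with sub-Gaussian norms at most $C$. The Hanson--Wright inequality~\cite{RV}, in its moment generating form, states that
\begin{equation}\label{eq:HW}
\log\E\exp\big(\lambda(\|By\|^2-\E\|By\|^2)\big)\le C\lambda^2\|B^\top B\|_F^2\qquad\text{for }0\le\lambda\le c\|B\|^{-2}.
\end{equation}

\section{Proof of Technical Lemmas}\label{app:tech}

Let $\tilde W$ be the nearest point to $W$, in Frobenius norm, of the convex set $\{\|\cdot\|\le3g\}$. The map $W\mapsto\tilde W$ is $1$-Lipschitz, and $\tilde W=W$ outside probability $e^{-cn}$.

\subsection{Proof of Lemma~\ref{lem:SD}}

First fix deterministic diagonal factors. Gaussian integration by parts gives
\[
\E_W\av{WX}=g^2\sum_{X=X_1W^\top X_2}\E_W[\av{X_1}\av{X_2}]+\frac{g^2}n\sum_{X=X_1WX_2}\E_W\av{X_1X_2^\top}.
\]
All moments of $\|W\|$ are bounded, so the last term is $O(1/n)$. For the same reason, replacing $W$ by $\tilde W$ changes each expectation by $o(1)$.

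The normalized trace of a word in $\tilde W$ is a $C_\ell n^{-1/2}$-Lipschitz function of $W$. It deviates from its mean by $\eps$ with probability at most $2e^{-c_\ell\eps^2n^2}$. So the identity of the lemma holds for $\tilde W$ within $\eps$, outside probability $C_\ell e^{-c_\ell\eps^2n^2}$, once $n$ is large.

Take a union bound over the $(C_\ell/\eps)^{\ell n}$ words whose diagonal entries lie on a grid of mesh $\eps$. Rounding to this grid changes each trace by at most $C_\ell\eps$. The Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $w,w'$ be fixed unit vectors. By invariance under orthogonal conjugation,
\[
\E_W[w'^\top\tilde W^kw]=(w'^\top w)\,\E_W\av{\tilde W^k},
\]
which is $o(1)$ by Lemma~\ref{lem:chains}(a). A deviation of size $\beta$ has probability at most $2e^{-c_k\beta^2n}$. Call a vector sparse if it has at most $\lceil\eps n\rceil$ nonzero entries. A union bound over supports and $1/4$-nets shows that $|w'^\top W^kw|\le C_k\sqrt{\eps\log(e/\eps)}$ for all sparse unit vectors, almost surely for large $n$.

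Now let $w$ be as in the lemma. Sort its entries by size and split them into consecutive groups of $\lceil\eps n\rceil$. This writes $w$ as a sum of sparse vectors whose norms add up to at most $\|w\|+(\eps n)^{-1/2}\sum_i|w_i|\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

\emph{Part (i).} Extend both stationary trajectories into the past. Choose $k$ with $\eps_k\le\eps$ in Lemma~\ref{lem:cov}. Let $\Pi$ be a projection of rank at most $2p$ that is determined by one trajectory up to time $t-k$ and by the other trajectory. Given this information, $x_t$ is a $C_k$-Lipschitz function of Gaussians. So $\|\Pi x_t\|$ has conditional mean at most $(\eps+o(1))\sqrt n+C_k\sqrt p$. By concentration,
\begin{equation}\label{eq:proj}
|\Pi x_t|_2\le2\eps
\end{equation}
outside an exponentially small probability.

Next, condition on a state much further in the past. By Lemma~\ref{lem:cov}, the conditional means of $\av{h_t^2}$, $\av{h_tx_t}$ and $\av{x_tx_{t-j}}$, for $j\le k$, are as close as we wish to $q$, $bq$ and $\av{\Sigma_j}=a\mathbf 1_{j=0}+o(1)$. For $\av{h_tx_t}$ we use the total variation bound, $|h\sigma(h)|\le|h|$, and the bound on second moments. By polarization and concentration of norms, these averages lie within $\eps/k$ of those values, outside an exponentially small probability. A union bound over $t$ gives the last three bounds in (i).

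Let $f_t$ be the rows of $SX$. From $Q=LL^\top$ we have
\[
\|E_t\|=\sup\Big\{g^2\Big\langle f_t\sum_{r<t}e_rf_r\Big\rangle:\ e\in\R^{t-1},\ \sum_{r,l<t}e_rQ_{rl}e_l\le1\Big\}.
\]
An admissible $e$ satisfies $\|e\|\le1/s$ and $|\sum_re_rf_r|_2\le1/g$. Split the sum into the terms with $r>t-k$ from the same trajectory, and the rest. By the bounds on $\av{x_tx_{t-j}}$, the first part has norm at most $C$ and inner product at most $C\eps$ with $f_t$. The second part then has norm at most $C$, so its inner product with $f_t$ is at most $C\eps$ by \eqref{eq:proj}. Thus $\|E_t\|\le C\eps$, and $\ell_t^2=Q_{tt}-\|E_t\|^2=q+O(\eps)$.

\emph{Parts (ii)--(iv).} Let $\P_0$ be the joint law of $(W,H)$ under which $W$ is Gaussian and the rows of $V$ are $\cN(0,s_t^2I_n)$, independent of each other and of $W$. It differs from the true joint law only in the distribution of $h_1$ and $h_{p+1}$.

When $\|W\|\le3g$, the stationary law of $h_1$ is a mixture of laws $\cN(u,s^2I_n)$ with $|u|_2\le3g$. Since $q>s^2$, its density with respect to $\cN(0,qI_n)$ is at most
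\[
(q/s^2)^{n/2}\exp\Big(\frac{9g^2n}{2(q-s^2)}\Big).
\]
On $\{\|W\|\le3g\}$, the true joint law is thus at most $e^{K_1n}\P_0$ for some $K_1=K_1(\sigma,g,s)$. By Markov's inequality and the Borel--Cantelli lemma, it suffices to prove (ii)--(iv) outside $\P_0$-probability $O(e^{-(K_1+2)n})$.

Under $\P_0$, the vector $f_t$ is a function of $h_1,\dots,h_{t-1}$. Conditioning on these rows therefore amounts to conditioning on linear observations of $(W,V)$, as in~\cite{Bolt}. The conditional law of $h_t$ is $\cN(U_t,\ell_t^2I_n)$, so $G$ has independent standard Gaussian entries. Given the earlier rows, $N_{ti}$ is a centered $C$-Lipschitz function of $G_{ti}$.

For fixed unit vectors $e,w$, the sum $\sum_te_tN_t^\top w$ is a martingale with sub-Gaussian norm at most $C$. Since $p=o(n)$, a net argument gives $\|N\|\le C\sqrt n$ with the required probability. The same holds for $G$ and $V$.

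Let $y_t$ be $G_t$ or $N_t$. Let $B_t$ consist of a prescribed set of earlier rows of $G$ or of $N$, and replace it by zero if its norm exceeds $C\sqrt n$. Then $\sum_t\|B_t^\top B_t\|_F^2\le Cp^2n^2$. Apply \eqref{eq:HW} conditionally at each step, with $\lambda=c/(mn)$. With the required probability,
\[
\sum_t\|B_ty_t\|^2\le\sum_t\E_0\big[\|B_ty_t\|^2\mid h_1,\dots,h_{t-1}\big]+Cmn^2 .
\]
The sum of conditional means is at most $Cp^2n\le Cm^2n^2$. Taking all earlier rows gives the rest of (ii). Taking $y_t=N_t$ and $B_t=N^{(1)}$ for $t>p$ gives (iv).

Finally, a union bound over supports shows that the set $\{\|G\|_{[\eps]}\le C\sqrt{\eps\log(e/\eps)\,n}\}$ has Gaussian measure at least $1/2$ for large $n$. By concentration, the Frobenius distance from $G$ to this set is at most $C\sqrt n$ with the required probability. This is (iii). \qed

\begin{thebibliography}{99}\small
\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang. \emph{Probab. Theory Related Fields} 73 (1986).
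\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102 (1995).
\bibitem{BGH} S. Bobkov, F. G\"otze and C. Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7 (2001).
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52 (2024).
\bibitem{Chouard} C. Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850, 2023.
\bibitem{Clark} D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.
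\bibitem{CAL} D. G. Clark, L. F. Abbott and A. Litwin-Kumar. Dimension of activity in random neural networks. \emph{Phys. Rev. Lett.} 131 (2023).
\bibitem{CWSA} R. Couillet, G. Wainrib, H. Sevi and H. Tiomoko Ali. The asymptotic performance of linear echo state neural networks. \emph{J. Mach. Learn. Res.} 17 (2016).
\bibitem{FW} Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
\bibitem{HuS} Y. Hu and H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. \emph{PLoS Comput. Biol.} 18 (2022).
\bibitem{HS} B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. Preprint, 2023.
\bibitem{LP} H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194, 2023.
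\bibitem{LLC} C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{MSak} M. M\'ezard and J. Sakellariou. Exact mean-field inference in asymmetric kinetic Ising systems. \emph{J. Stat. Mech.} (2011), L07001.
\bibitem{MSS} L. Molgedey, J. Schuchhardt and H. G. Schuster. Suppressing chaos in neural networks by noise. \emph{Phys. Rev. Lett.} 69 (1992).
\bibitem{MS} O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields} 123 (2002).
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{SCDL} D. Schr\"oder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. \emph{ICML}, 2023.
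\bibitem{SH} X. Shen and Y. Hu. Covariance spectrum in nonlinear recurrent neural networks. Preprint, 2025.
\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995).
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61 (1988).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WT} G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. \emph{Phys. Rev. Lett.} 110 (2013).
\bibitem{Yang} G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
\end{thebibliography}

\end{document}
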